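# How Often Must LoRA Sampling Switch? A Sharp Dimension Law for Diffusion Blend

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Blend aligns a diffusion model with a weighted sum of rewards by averaging the drifts of models fine-tuned on the individual rewards. Its inexpensive variant, LoRA sampling, runs one randomly chosen model at a time. The two are known to agree when the model is redrawn at every instant. We ask how many redraws are needed. For data in $[-1,1]^d$, bounded rewards and final signal-to-noise ratio $\Gamma$, the worst-case answer has order $dL$, where $L=\log(1+\Gamma)$. With $K$ redraws, LoRA sampling is within $O(dL/K)$ of the blend in total variation. This holds without smoothness assumptions and uniformly in the number of rewards, and we prove a matching lower bound. Below the threshold, no schedule chosen in advance can replace blending, even if each model is simulated exactly. There are two-reward instances on which the blend nearly maximizes both rewards, while the schedule's average reward is essentially no better than that of the pre-trained model.

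## 1 Introduction

Users of a generative model disagree about how to trade one objective against another, and training a model for every trade-off is expensive. Cheng et al. (2025) proposed Diffusion Blend to avoid this cost. One expert is fine-tuned for each of $m$ rewards. Given weights $w$, their algorithm DB-MPA follows the $w$-average of the experts' backward drifts.

Averaging takes $m$ network evaluations per step. Cheng et al. therefore also proposed LoRA sampling (DB-MPA-LS), which follows a single expert and repeatedly redraws it from $w$. Their Proposition 2 identifies the two samplers when an independent expert is drawn at every real time. That statement is best read as a limit, since an implementation makes only finitely many draws.

The number of draws matters. With one draw, LoRA sampling outputs a mixture of the experts, so its rewards lie in the convex hull of theirs. The purpose of blending is to do better than this hull. This leads to our question:

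*How many times must a sampler switch between fine-tuned models before it behaves like their blend rather than their mixture?*

We answer it with the following results. The constants depend on the range of the rewards relative to the KL weight.

- **Upper bound.** LoRA sampling with $K$ draws has total variation error $O((d+\log(2+L))L/K)$ for every data distribution on the cube and any number of rewards (Theorem 1). We also obtain a guarantee for the implementation with one network evaluation per draw (Corollary 1).
- **Matching rate.** In high dimension the order $\min\{1,dL/K\}$ is attained with two rewards, on every regular time grid (Theorem 2). Accuracy $\varepsilon$ thus takes $\Theta(dL/\varepsilon)$ draws.
- **Failure of every slower schedule.** For any schedule with at most $c\,dL$ blocks, there are two rewards in $[0,1]$ for which the blend scores almost $(1,1)$ and the schedule's scores sum to at most about $1$ (Theorem 3). The switching times and experts may be deterministic, random or correlated.

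## 2 Related Work

*Combining fine-tuned models:* Rewarded Soups averages parameters (Ramé et al., 2023). Cheng et al. (2025), Manujith et al. (2026) and Zhang et al. (2026) combine denoising steps. LoRA Switch rotates adapters deterministically (Zhong et al., 2024), and such rotations are among the schedules in Theorem 3. Skreta et al. (2025) correct the gap between averaged scores and the product of the experts. We study a different gap, between switching and averaging.

*Random batches:* LoRA sampling is a random batch method (Jin et al., 2020) with batch size one. For stochastic gradient Langevin dynamics, Li and Wang (2022) prove first-order convergence in total variation. They assume Lipschitz drifts and Jacobians, dissipativity and a log-Sobolev inequality. Das et al. (2023) give related bounds. We borrow from these works the idea that a short path reveals little about the batch, and we use the weak-error expansion of Talay and Tubaro (1990). Energy estimates along the path let us dispense with uniform derivative bounds.

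*Theory of diffusion samplers:* Benton et al. (2024) and Li and Yan (2024) give discretization bounds for a single model that are nearly linear in $d$. Switching error is present even without discretization. Li and Jiao (2025) analyze guidance through martingales of posterior probabilities, as we do for the blend.

*Critical windows and random codebooks:* Features of a sample are often decided in short time windows (Biroli et al., 2024; Li and Chen, 2024). Xun and Price (2026) hide such a window with a random codebook to prove an $\widetilde\Omega(\sqrt d)$ bound on score queries; see also Chen and Wang (2026). The preprint arXiv:2612.31494 superposes codebooks of geometrically increasing sizes, and arXiv:2612.37978 studies spikes of the Jacobian along sampling paths. Our codebook is a weighted relative of the superposed one. Our lower bounds concern a different resource from score queries: they hold when the active expert can be simulated exactly at no cost.

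## 3 Preliminaries and Problem Formulation

**Pre-trained model and experts:** An *instance* consists of a law $p_0$ on $[-1,1]^d$, measurable rewards $r_1,\dots,r_m$, a KL weight $\alpha>0$ and a probability vector $w$. It has *range* $\rho$ if $\sup r_i-\inf r_i\le\rho\alpha$ for all $i$. Expert $i$ is the exact solution $p_i\propto p_0e^{r_i/\alpha}$ of KL-regularized fine-tuning. For $0\le i\le m$, let
$$\mu_i^{t,y}(dx)\propto e^{y\cdot x-t|x|^2/2}\,p_i(dx),$$
and let $b_i(t,y)$ and $\Sigma_i(t,y)$ be its mean and covariance.

**Backward diffusion:** Write the forward process as $x_\tau=c_\tau x_0+\sigma_\tau z$. The substitution $t=c_\tau^2/\sigma_\tau^2$, $Y_t=c_\tau x_\tau/\sigma_\tau^2$ turns the backward SDE of model $i$, started from pure noise, into
$$dY_t=b_i(t,Y_t)\,dt+dB_t,\qquad Y_0=0. \tag{1}$$
The solution has the law of $tX+W_t$, where $X\sim p_i$ and $W$ is an independent Brownian motion. Moreover, $\mu_i^{t,Y_t}$ is the posterior of $X$ (Montanari, 2023). Consequently, for bounded $f$, the function $g=\int f\,d\mu_i^{t,y}$ satisfies
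$$\partial_tg+b_i\cdot\nabla g+\tfrac12\Delta g=0,\qquad \nabla g=\operatorname{Cov}_{\mu_i}(f,x). \tag{2}$$
In particular $\nabla b_i=\Sigma_i$. Compact support makes all spatial derivatives of these functions bounded. Put
$$h_i=\int\frac{dp_i}{dp_0}\,d\mu_0^{t,y},\qquad u_i=b_i-b_0=\nabla\log h_i .$$
Let $P$ be the path law of (1) for $i=0$. Functions written without arguments are evaluated at $(t,Y_t)$.

**Blending and switching:** Fix $\Gamma\ge1$, and put $L=\log(1+\Gamma)$ and $a(t)=1+t$. Every sampler runs until time $\Gamma$ and outputs a draw from $\mu_0^{\Gamma,Y_\Gamma}$. That is, the pre-trained model removes the residual noise.

The *blend* uses the drift $\bar b=\sum_iw_ib_i$. This is DB-MPA, because the substitution above is linear and is the same for all models. Its output law is $Q^{\rm DB}$.

A *schedule with $K$ blocks* is a grid $0=t_0<\dots<t_K=\Gamma$ together with indices $I_0,\dots,I_{K-1}\in\{1,\dots,m\}$. It may be random, but it is independent of $B$. The sampler uses the drift $b_{I_k}$ on $[t_k,t_{k+1})$, and we write $I$ for the current index. Given the schedule, Girsanov's theorem shows that the path has density
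$$Z=\prod_{k<K}\frac{h_{I_k}(t_{k+1},Y_{t_{k+1}})}{h_{I_k}(t_k,Y_{t_k})} \tag{3}$$
with respect to $P$.

*LoRA sampling* uses a deterministic grid and independent indices with law $w$. Its output law is $Q^{\rm LS}$. The *geometric grid* is $t_k=e^{k\eta}-1$, where $\eta=L/K$. Blocks are solved exactly unless stated otherwise, which separates switching error from solver error.

**Problem:** *How large must $K$ be for switching to reproduce $Q^{\rm DB}$ on every instance of a given dimension and range?*

## 4 Convergence Rate of LoRA Sampling

We begin with a bound for an individual instance. Define
$$D=1+\sup_{t\le\Gamma}a(t)\max_{0\le i\le m}\big(\|\Sigma_i\|_{\rm op}+\|\Sigma_i-\Sigma_0\|_F+|u_i|^2\big),$$
$$V=1+\int_0^\Gamma\Big(|u_I|^2+\sum_iw_i|u_i|^2\Big)dt .$$
Here $D$ measures the sharpest transition met along the path, and $V$ measures the total strength of the experts' steering.

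**Proposition 1.** *There is an absolute constant $C$ such that, on the geometric grid,*
$$\operatorname{TV}(Q^{\rm LS},Q^{\rm DB})\le C\,\frac LK\,\|D\|_4\,\|V\|_2 ,$$
*where the norms are taken under LoRA sampling.*

Bounded rewards let us estimate these norms under the pre-trained model.

**Lemma 1.** *Consider an instance of range $\rho$. Extend $P$ by drawing the indices independently from $w$, independently of $Y$. There are $n$ and $C_\rho$, depending only on $\rho$, such that*
$$\mathbb E F\le C_\rho\|F\|_{L^n(P)}\qquad\text{for all }F\ge0 .$$
*The expectation may be under the blend or under LoRA sampling on any grid. Each moment of $V$ under $P$ is bounded in terms of its order and $\rho$.*

**Theorem 1.** *For every instance of range $\rho$, on the geometric grid,*
$$\operatorname{TV}(Q^{\rm LS},Q^{\rm DB})\le C_\rho\,\frac{(d+\log(2+L))\,L}{K}.$$

**Corollary 1.** *Freeze the drift at $b_{I_k}(t_k,Y_{t_k})$ on each block, so that reaching time $\Gamma$ takes $K$ network evaluations. The bound of Theorem 1 then holds with the additional term $C_\rho\sqrt{dL^2/K}$.*

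**Remark 1.** Neither Theorem 1 nor Corollary 1 depends on $m$ or $w$. Proposition 1 has no explicit dependence on dimension or reward range, so few switches suffice when $D$ and $V$ are moderate. The worst-case results below are therefore compatible with the good performance that Cheng et al. report on images.

## 5 Lower Bounds

Call a sequence of grids, indexed by $d$, *regular* if its mesh tends to zero and, for every $T\ge1/2$, the blocks meeting $[T,2T]$ have lengths within a factor $4$ of each other. Geometric grids with $K\to\infty$ are eventually regular. The grid may be refined arbitrarily near $t=0$.

**Theorem 2.** *For each $\rho>0$ there is $c_\rho>0$ with the following property. Fix $\Gamma\ge1$, $\kappa>0$ and a regular sequence of grids with $K\le\kappa dL$. For all large $d$, some instance with range $\rho$, $m=2$ and $w=(\frac12,\frac12)$ has*
$$\operatorname{TV}(Q^{\rm LS},Q^{\rm DB})\ge c_\rho\min\{1,1/\kappa\}.$$

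The next result shows that no other grid or ordering of the experts can lower the order of the threshold. It also shows that the error can cost almost the whole benefit of alignment.

**Theorem 3.** *For each $\delta\in(0,1)$ there are $\alpha,c>0$ with the following property. Let $\Gamma\ge1$ and $d\ge d_0(\delta,\Gamma)$. For every two-expert schedule with at most $c\,dL$ blocks, there is an instance with KL weight $\alpha$, rewards $r_1,r_2\in[0,1]$ and $w=(\frac12,\frac12)$ such that*
$$\mathbb E_{\rm DB}\,r_1\ge1-\delta,\qquad \mathbb E_{\rm DB}\,r_2\ge1-\delta,\qquad \mathbb E_{\rm schedule}(r_1+r_2)\le1+\delta .$$
*The pre-trained model already has $\mathbb E_{p_0}(r_1+r_2)\ge1-\delta$.*

Theorem 1 applies to these instances with $\rho=1/\alpha$. It shows that, for large $d$, $C_\delta\,dL$ draws restore both rewards to $1-2\delta$.

### 5.1 A codebook with an unpredictable decision time

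Both theorems use data whose reward is decided abruptly, at a time that varies from sample to sample.

Let $\nu$ be uniform on $[-1,1]^d$. Let $\operatorname{mmse}(t)$ be the mean posterior variance of one coordinate under the prior $\nu$. It is positive and nonincreasing. The mutual information per coordinate is $\Phi(t)=\frac12\int_0^t\operatorname{mmse}(s)\,ds$ (Guo et al., 2005). The entropy power inequality gives
$$\Phi(\Gamma)\ge\tfrac12\log\big(1+\tfrac{2\Gamma}{\pi e}\big)\ge L/9. \tag{4}$$

Fix $0\le T_1<T_2$. Let $U$ be uniform on $[-d\Phi(T_2),-d\Phi(T_1)]$, and let $H$ be the length of this interval. Let $q$ have density proportional to $q^{-2}$ on the range of $e^U$. Thus $e^U$ is the size-biased version of $q$. Put $N=1+\lceil1/\mathbb Eq\rceil$, and draw the following independently:

- a uniform index $J\in\{1,\dots,N\}$;
- the weight $q_J=e^U$, and copies $q_j$ of $q$ for $j\ne J$;
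- codewords $x_1,\dots,x_N\sim\nu$;
- identically distributed mean-zero labels $\ell_1,\dots,\ell_N\in[-1,1]$.

The *codebook* is $\mathcal C=(q_j,x_j,\ell_j)_{j\le N}$. It defines the law $p_0\propto\sum_jq_j\delta_{x_j}$ and the label function $\ell(x_j)=\ell_j$, with $\ell=0$ elsewhere. Size-biasing gives $\Pr(J=j\mid\mathcal C)\propto q_j$. Given $\mathcal C$, the process $Y_t=tx_J+W_t$ therefore has law $P$. Write
$$\pi_{j,t}=\Pr(J=j\mid\mathcal C,Y_{\le t}),\qquad \pi_t=\pi_{J,t},\qquad M_t=\sum_j\ell_j\pi_{j,t}.$$
Let $b'$ and $\Sigma'$ be the posterior mean and covariance computed with codeword $J$ deleted. Let $b_\nu$ be the posterior mean under the prior $\nu$.

**Lemma 2.** *Averaging over the codebook and the path, with limits taken as $d\to\infty$:*

*(a) $\mathbb E\min\{\pi_t,1-\pi_t\}\le2/H$ for every $t$.*

*(b) $\mathbb E\pi_t$ is nondecreasing in $t$, and $\mathbb E\pi_{T_1}\to0$, $\mathbb E\pi_{T_2}\to1$.*

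*(c) For fixed $t<T_2$, the integral $\int_0^t|b'-b_\nu|^2ds$ is bounded in probability.*

When $K\ll H$, part (a) says that no grid point is likely to fall inside the decision. A single expert then determines the label.

**Lemma 3.** *Take $(T_1,T_2)=(0,\Gamma)$ and uniform labels in $\{\pm1\}$. Let $dp_i/dp_0\propto1+\theta_i\ell$, with $|\theta_i|\le\theta_*<1$. For each deterministic schedule there is a probability vector $\lambda$, not depending on the $\theta_i$, such that*
$$\Big|\mathbb E_{\mathcal C}\,\mathbb E_{\rm schedule}\,\ell-\sum_i\lambda_i\theta_i\Big|\le C_{\theta_*}\sqrt\zeta,\qquad \zeta=\mathbb E\pi_0+\mathbb E(1-\pi_\Gamma)+\frac{2K}H .$$

**Remark 2.** The instance in Theorem 3 has two binary decisions. Each expert has a strong preference on one of them, and weakly opposes the other expert on the other. Blending weighs the preferences, so the stronger one wins both decisions. Slow switching gives each decision to whichever expert happens to be active.

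## 6 Conclusions

In the worst case, replacing a blend by a switching schedule takes order $d\log(1+\Gamma)$ switches. On the geometric grid, independent draws give error of order $dL/K$ beyond this threshold, and no regular grid does better.

The results concern exact scores and the backward SDE, and the lower bounds concern exactly solved blocks. We have not optimized the dependence on the reward range. We leave open whether correlated schedules converge faster above the threshold, and how much can be saved by schedules that observe the path.

## A Technical Proofs

We use the inequalities of Doob, Burkholder and Rosenthal. We also use the *energy inequality* (see Kazamaki, 1994): if $A$ is adapted, continuous and increasing, $A_0=0$, and $\mathbb E[A_\Gamma-A_\tau\mid\mathcal F_\tau]\le c$ for all stopping times $\tau\le\Gamma$, then $\mathbb EA_\Gamma^n\le n!\,c^n$.

### A.1 Proof of Proposition 1

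In this proof, expectations are under LoRA sampling and constants are absolute. Put $\mathsf D=\|D\|_4$ and $\mathsf V=\|V\|_2$. We may assume $\eta\mathsf D\le1$, since otherwise the claim is trivial. Then $\eta\le1$, and $t_{k+1}-t\le2\eta\,a(t)$ on block $k$.

Let $v=b_I-\bar b$ and $\bar\Sigma=\sum_iw_i\Sigma_i$. By definition,
$$a|v|^2\le4D,\qquad a\|\bar\Sigma\|_{\rm op}\le D,\qquad \int_0^\Gamma|v|^2dt\le2V .$$
Fix a measurable $f$ with values in $[0,1]$. Let $g(t,y)$ be the mean of $f$ at the output of the blend started from $(t,y)$. The drift and terminal data are smooth with bounded derivatives, so the same holds for $g$. It solves $\partial_tg+\bar b\cdot\nabla g+\frac12\Delta g=0$. Along LoRA sampling,
$$dg=\nabla g\cdot v\,dt+\nabla g\cdot dB,\qquad d\nabla g=(\nabla^2g\,v-\bar\Sigma\nabla g)\,dt+\nabla^2g\,dB. \tag{5}$$
Hence
$$Q^{\rm LS}f-Q^{\rm DB}f=\mathbb E\int_0^\Gamma\nabla g\cdot v\,dt. \tag{6}$$

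**Step 1: energy estimates.** Let $A=\int_0^\Gamma|\nabla g|^2dt$. Itô's formula for $g^2$ gives
$$A\le1+\tfrac12A+2\int|v|^2dt+2\Big|\int g\,\nabla g\cdot dB\Big| .$$
The stochastic integral has $L^2$ norm at most $\|A\|_2^{1/2}$. Therefore $\|A\|_2\lesssim\mathsf V$.

By (5), the drift of $a|\nabla g|^2$ is
$$|\nabla g|^2+a\|\nabla^2g\|_F^2+2a\nabla g\cdot(\nabla^2g\,v-\bar\Sigma\nabla g)\ \ge\ \tfrac12a\|\nabla^2g\|_F^2-10D|\nabla g|^2 .$$
At time $\Gamma$, (2) gives $a|\nabla g|^2\le a\|\Sigma_0\|_{\rm op}\le D$. Consequently
$$\mathbb E\int_0^\Gamma a\|\nabla^2g\|_F^2\,dt\lesssim\mathbb ED+\mathbb E[DA]\lesssim\mathsf{DV}. \tag{7}$$

**Step 2: the path reveals little about the index.** Let $\mathcal F_k$ be generated by $Y_{\le t_k}$ and $I_0,\dots,I_{k-1}$. For $t$ in block $k$, let $\hat w_t$ be the law of $I_k$ given $\mathcal F_k$ and $Y_{\le t}$. Put
$$V_k=\int_{t_k}^{t_{k+1}}|v|^2dt,\qquad \xi_k=\int_{t_k}^{t_{k+1}}\|\hat w_t-w\|_1^2\,\frac{dt}{a(t)}\le4\eta .$$
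Given $\mathcal F_k$, the mutual information between $I_k$ and the path on the block is at most the average KL divergence from the experts' path laws to the blend's. By Girsanov's theorem, this average is $\frac12\mathbb E[V_k\mid\mathcal F_k]$. Pinsker's inequality then gives $\mathbb E[\xi_k\mid\mathcal F_k]\le\eta\,\mathbb E[V_k\mid\mathcal F_k]$.

The dual form of Doob's inequality gives $\|\sum_k\mathbb E[V_k\mid\mathcal F_k]\|_2\le2\|\sum_kV_k\|_2$. The martingale $\sum_k(\xi_k-\mathbb E[\xi_k\mid\mathcal F_k])$ has second moment at most $4\eta\sum_k\mathbb E\xi_k\le8\eta^2\mathsf V$. Since $\mathsf V\ge1$,
$$\Big\|\sum_k\xi_k\Big\|_2\lesssim\eta\mathsf V. \tag{8}$$

**Step 3: expansion on each block.** By (2), $db_j=\Sigma_j(b_I-b_j)\,dt+\Sigma_j\,dB$. Inside a block, the drift of $\nabla g\cdot v$ is therefore $R_1+R_2+R_3$, where
$$R_1=v\cdot\nabla^2g\,v,\qquad R_2=-v\cdot\bar\Sigma\nabla g-\nabla g\cdot\sum_jw_j\Sigma_j(b_I-b_j),\qquad R_3=\langle\nabla^2g,\Sigma_I-\bar\Sigma\rangle .$$
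At time $t_k$ we have $\mathbb E[\nabla g\cdot v]=0$, because $I_k$ is independent of $Y_{t_k}$. Thus (6) equals
$$\sum_k\int_{t_k}^{t_{k+1}}(t_{k+1}-t)\,\mathbb E[R_1+R_2+R_3]\,dt .$$

By (7), the contribution of $R_1$ is at most
$$2\eta\Big(\mathbb E\int a\|\nabla^2g\|_F^2\Big)^{1/2}\Big(\mathbb E\int a|v|^4\Big)^{1/2}\lesssim\eta\mathsf{DV}.$$
Since $a|R_2|\le2D|\nabla g|(|u_I|+\sum_jw_j|u_j|)$, the contribution of $R_2$ is $\lesssim\eta\,\mathbb E[D\sqrt{AV}]\lesssim\eta\mathsf{DV}$.

Finally, conditioning gives $\mathbb ER_3=\mathbb E\langle\nabla^2g,\sum_i(\hat w_{t,i}-w_i)(\Sigma_i-\Sigma_0)\rangle$. By (7) and (8), its contribution is at most
$$2\eta\Big(\mathbb E\int a\|\nabla^2g\|_F^2\Big)^{1/2}\Big(\mathbb E\Big[D^2\sum_k\xi_k\Big]\Big)^{1/2}\lesssim\eta\mathsf{DV}\sqrt{\eta\mathsf D}\le\eta\mathsf{DV}.$$
Taking the supremum over $f$ completes the proof. ∎

### A.2 Proof of Lemma 1

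Use the filtration $\mathcal G_t$ that reveals $Y$ up to time $t$ and reveals $I_k$ at time $t_k$. Under $P$, we have $d\log h_i=u_i\cdot dB-\frac12|u_i|^2dt$, and $\log h_i$ stays in an interval of length $\rho$. For every stopping time $\tau\le\Gamma$, therefore,
$$\mathbb E_P\Big[\int_\tau^\Gamma|u_i|^2dt\,\Big|\,\mathcal G_\tau\Big]\le2\rho .$$
The same bound holds for $\sum_iw_iu_i$ by convexity. For $u_I$ the bound is $4\rho$: the current block contributes at most $2\rho$, and the later indices can be averaged out. The energy inequality now bounds the moments of $V$.

The first claim is a reverse Hölder inequality (Kazamaki, 1994), and we include the short argument. Let $Z_t$ be the continuous density process of either sampler, and put $c=8\sqrt\rho+4\rho+1$. By Doob's and Markov's inequalities, the event
$$\sup_{t\ge\tau}|\log(Z_t/Z_\tau)|<c$$
has conditional $P$-probability at least $\frac12$. Its conditional probability under the sampler is thus at least $e^{-c}/2$.

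Apply this at the times when $\log Z$ first reaches $0,c,2c,\dots$. Under the sampler, $\Pr(\log Z_\Gamma\ge kc)\le(1-e^{-c}/2)^k$. Hence $\mathbb E_PZ_\Gamma^{1+s}\le C_\rho$ for some $s=s(\rho)>0$. Hölder's inequality finishes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Since $\mu_i\le e^\rho\mu_0$,
$$\operatorname{tr}\Sigma_i+|u_i|^2=\int|x-b_0|^2d\mu_i\le e^\rho\operatorname{tr}\Sigma_0 .$$
Thus $D\le1+3e^\rho\sup_ta(t)\operatorname{tr}\Sigma_0$.

Under $P$, write $Y_t=tX+W_t$, so that $X-Y_t/a(t)=(X-W_t)/a(t)$. The posterior mean minimizes posterior squared error. Hence
$$a(t)\operatorname{tr}\Sigma_0\le\mathbb E_P[\Theta\mid Y_{\le t}],\qquad \Theta=\sup_{s\le\Gamma}\frac{|X-W_s|^2}{1+s}.$$

Cover $[0,\Gamma]$ by $O(1+L)$ intervals of the form $2^j\le1+s\le2^{j+1}$. On each of them, the supremum of $|W_s|^2/(1+s)$ is stochastically dominated by $2\sup_{s\le1}|W_s|^2$. Doob's inequality gives $\Pr(\sup_{s\le1}|W_s|^2>z)\le2^{d/2}e^{-z/4}$. A union bound and $|X|^2\le d$ yield $\|\Theta\|_n\le C_n(d+\log(2+L))$ for every $n$.

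Doob's inequality transfers this bound to $D$ under $P$, up to a factor depending on $\rho$. Lemma 1 then gives $\mathsf D\le C_\rho(d+\log(2+L))$ and $\mathsf V\le C_\rho$. Apply Proposition 1. ∎

**Corollary 1.** We may assume $\eta\le1$. Put
$$e_{k,i}=\int_{t_k}^{t_{k+1}}|b_i(t,Y_t)-b_i(t_k,Y_{t_k})|^2dt .$$
The KL divergence from exact LoRA sampling to the frozen sampler is at most $\frac12\mathbb E_{\rm LS}\sum_ke_{k,I_k}$. By Pinsker's inequality and Lemma 1, it suffices to bound the $L^n(P)$ norm of this sum by $C_\rho\eta dL$.

Let $P_i$ be the path law of expert $i$, so that $P\le e^\rho P_i$. Rosenthal's inequality, applied conditionally on $Y$, gives
$$\mathbb E_P\Big(\sum_ke_{k,I_k}\Big)^n\le C_ne^\rho\sum_iw_i\,\mathbb E_{P_i}\Big(\sum_ke_{k,i}\Big)^n .$$
Group the blocks according to $e^j\le a(t_k)<e^{j+1}$. There are $O(L)$ groups. For a group spanning $[t',t'']$, write $b_i(t)=b_i(t,Y_t)$. Then
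$$\sum_ke_{k,i}\le2\eta e^{j+1}\int_0^1\sum_k\big|b_i\big(t_k+s(t_{k+1}-t_k)\big)-b_i(t_k)\big|^2ds .$$
Under $P_i$, the process $b_i(t)$ is the martingale of posterior means of $X$. By Burkholder's inequality in Hilbert space and conditional Jensen, the inner sum has $L^n$ norm at most
$$C_n\big\||b_i(t'')-b_i(t')|^2\big\|_n\le C_n'\big\||X-Y_{t'}/a(t')|^2\big\|_n\le C_n''\,de^{-j}.$$
Each group therefore contributes $O_n(\eta d)$. ∎

### A.4 Proof of Lemma 2

Define
$$\Lambda_t(x)=\frac{e^{Y_t\cdot x-t|x|^2/2}}{\int e^{Y_t\cdot z-t|z|^2/2}\,\nu(dz)},\qquad \iota_t=\log\Lambda_t(x_J),\qquad S_t=\sum_{j\ne J}q_j\Lambda_t(x_j).$$
With $\sigma(z)=1/(1+e^{-z})$, Bayes' rule reads
$$\pi_t=\sigma(U+\iota_t-\log S_t). \tag{9}$$
The variable $U$ is independent of $(\iota,S,x_J,b',\Sigma')$. Since $\int_{\mathbb R}\min\{\sigma,1-\sigma\}=2\log2$, part (a) follows.

Itô's formula gives
$$\iota_t=\int_0^t(x_J-b_\nu)\cdot dW+\frac12\int_0^t|x_J-b_\nu|^2ds .$$
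The first term is $O(\sqrt d)$ in probability, uniformly on bounded intervals. The second is increasing in $t$ and is a sum of $d$ independent, identically distributed terms with mean $\Phi(t)$. Thus $\iota_t/d\to\Phi(t)$ in probability, uniformly on bounded intervals.

The path $Y$ is independent of the codewords and weights other than the $J$th. In the filtration generated by these variables, $J$ and $Y$, the process $S$ is a positive martingale, with
$$dS=S\,(b'-b_\nu)\cdot(dY-b_\nu\,dt),\qquad \mathbb ES_t=(N-1)\mathbb Eq\in[1,2]. \tag{10}$$
In particular, $\sup_tS_t$ is bounded in probability. Also $\operatorname{Var}S_0\le(N-1)\,\mathbb Eq\;\mathbb Ee^U\le2/H$. So $S_0\ge\frac12$ with probability $1-o(1)$.

We next bound $S$ from below on $[0,t]$, for fixed $t<T_2$. Let $\widetilde S=S+e^{U+\iota}$. Given $\mathcal C$, the ratio $\widetilde S_s/\widetilde S_0$ is the likelihood ratio of the path under the priors $p_0$ and $\nu$. Its reciprocal is therefore a martingale with mean one. For any $A>0$,
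$$\Pr\Big(\inf_{s\le t}\widetilde S_s\le2e^{-A}\Big)\le4e^{-A}+o(1).$$
Choose $t'\in(\max\{t,T_1\},T_2)$. The event $E=\{U<-d\Phi(t')\}$ has a fixed positive probability and is independent of $S$. On $E$, we have $\sup_{s\le t}e^{U+\iota_s}\to0$ in probability. Hence
$$\Pr(E)\,\Pr\Big(\inf_{s\le t}S_s\le e^{-A}\Big)\le4e^{-A}+o(1).$$
It follows that $\sup_{s\le t}|\log S_s|$ is bounded in probability.

Let $\tau$ be the first time that $|\log S|\ge A$, capped at $t$. By (10),
$$\mathbb E\int_0^\tau|b'-b_\nu|^2ds=2\,\mathbb E\log(S_0/S_\tau)\le4A .$$
Taking $A$ large proves (c).

For (b), note that $\mathbb E\pi_t=\mathbb E\sum_j\pi_{j,t}^2$. This is nondecreasing because each $\pi_{j,\cdot}$ is a martingale. In probability, $U+\iota_{T_1}\to-\infty$ and $U+\iota_{T_2}\to+\infty$. The two limits now follow from (9) and the bounds on $S$. ∎

### A.5 Proof of Theorem 2

**Step 1: the instance.** At least $L/2$ of the intervals $[2^{j-1},2^j]$, $j\ge0$, lie in $[0,\Gamma]$. One of them contains at most $2\kappa d$ whole blocks. We multiply the codewords by $2^{-j/2}$, which keeps them in the cube. By Brownian scaling, we may then assume that the interval is $[\frac12,1]$, the codewords are unscaled, and the horizon, still called $\Gamma$, is at least $1$.

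Call the blocks meeting $(\frac12,1)$ *central*. Let $[t_-,t_+]$ be their union, and let $\Delta_*$ be their greatest length. Then $\Delta_*\to0$, and $\Delta_*\ge1/(5\kappa d)$ for large $d$.

Let $\varepsilon_0$ be a small absolute constant. Use only $\min\{d,\lfloor\varepsilon_0/\Delta_*\rfloor\}$ coordinates, and set the others to zero. This number tends to infinity, and from now on we call it $d$. Then
$$\min\{1/(5\kappa),\varepsilon_0/2\}\le\varepsilon:=d\Delta_*\le\varepsilon_0. \tag{11}$$

Take the codebook with $(T_1,T_2)=(\frac12,1)$. Let each label be $1$ with probability $\frac13$ and $-\frac12$ otherwise, so that $\mathbb E\ell_j^3=\frac14$. Set $r_\pm=\alpha\log(1\pm\theta\ell)$, where $\theta\le\frac12$ is small enough that the instance has range $\rho$. Below, expectations include the codebook, and implied constants are absolute.

**Step 2: an exact formula for the gap.** Define
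$$\beta(x)=-\frac{\theta^2x}{1-\theta^2x^2},\qquad F(x)=\frac{\operatorname{artanh}(\theta x)}\theta .$$
Since $h_\pm\propto1\pm\theta M$, the blend has drift $b_0+\beta(M)\nabla M$. We have $\frac12F''+\beta F'=0$, so $F(M)$ is a martingale under the blend.

Write $M_k=M_{t_k}$ and $\Delta M_k=M_{k+1}-M_k$. Averaging (3) over the indices shows that LoRA sampling has density $Z_k=\prod_{l<k}(1+\beta(M_l)\Delta M_l)$ up to time $t_k$. As $M$ is a $P$-martingale,
$$\mathrm{Gap}:=\mathbb E_{\rm LS}F(M_\Gamma)-\mathbb E_{\rm DB}F(M_\Gamma)=\sum_k\mathbb E_P\big[Z_k\,\psi(M_k,\Delta M_k)\big], \tag{12}$$
where
$$\psi(x,z)=(1+\beta(x)z)\big(F(x+z)-F(x)\big)-F'(x)z .$$
For $x,x+z\in[-1,1]$, Taylor expansion gives
$$\psi(x,z)=c_3(x)z^3+O(\theta^4z^4),\qquad c_3=\tfrac16F'''+\tfrac12\beta F''=\tfrac13\theta^2+O(\theta^4).$$

**Step 3: error terms.** In this step and the next we work under $P$. Let $\mathcal F_t=\sigma(\mathcal C,Y_{\le t})$ and $Z^*=\max_kZ_k$. We have $\mathbb E[\sum_{l\ge k}(\Delta M_l)^2\mid\mathcal F_{t_k}]\le1$. Bound $Z_k$ by its running maximum, sum by parts, and apply Doob's inequality:
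$$\mathbb EZ_K^2-1\lesssim\theta^4\,\mathbb E\sum_kZ_k^2(\Delta M_k)^2\le\theta^4\,\mathbb E(Z^*)^2\le4\theta^4\,\mathbb EZ_K^2 .$$
For small $\theta$, this yields
$$\big\|\max_k|Z_k-1|\big\|_2\lesssim\theta^2. \tag{13}$$

By Lemma 2(b), $\mathbb EM_{t_-}^2\le\mathbb E\pi_{t_-}\to0$ and $\mathbb E(\ell_J-M_{t_+})^2\le4\,\mathbb E(1-\pi_{t_+})\to0$. Since $M$ is bounded, Burkholder's inequality shows that the sum of $(\Delta M_k)^2$ over noncentral blocks tends to zero in $L^2$. As $|\psi(x,z)|\lesssim z^2$, these blocks contribute $o(1)$ to (12).

We have $\|\Sigma_0\|_{\rm op}\le d$. Differentiating the posterior gives $|\nabla M|^2\le d$ and $\|\nabla^2M\|_{\rm op}\le2d$. By (2), the drift of $|\nabla M|^2$ is
$$R=\|\nabla^2M\|_F^2-2\nabla M\cdot\Sigma_0\nabla M .$$
After any stopping time, the remaining integral of $|\nabla M|^2$ has conditional mean at most $1$. That of $\|\nabla^2M\|_F^2$ therefore has conditional mean at most $3d$. The energy inequality gives
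$$\Big\|\int_0^\Gamma|\nabla M|^2dt\Big\|_4\lesssim1,\qquad \Big\|\int_0^\Gamma|R|\,dt\Big\|_4\lesssim d. \tag{14}$$

On a central block, Itô's formula gives
$$\mathbb E[(\Delta M_k)^4\mid\mathcal F_{t_k}]\le6\varepsilon\,\mathbb E[(\Delta M_k)^2\mid\mathcal F_{t_k}].$$
Also $\|\sum_k(\Delta M_k)^2\|_2\lesssim1$. The quartic terms in (12) thus total $O(\theta^4\varepsilon)$. Let $\omega$ be the largest value of $|M_s-M_k|$ over central blocks $k$ and times $s$ in block $k$. The same estimate and Doob's inequality give $\mathbb E\omega^4\lesssim\varepsilon$.

For the cubic terms, apply Itô's formula first to $(M_s-M_k)^3$ and then to $(M_s-M_k)|\nabla M_s|^2$:
$$\mathbb E[(\Delta M_k)^3\mid\mathcal F_{t_k}]=3\,\mathbb E\Big[\int_{t_k}^{t_{k+1}}(t_{k+1}-s)\big\{2\nabla M\cdot\nabla^2M\,\nabla M+(M_s-M_k)R\big\}ds\,\Big|\,\mathcal F_{t_k}\Big].$$
The part containing $R$ contributes at most
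$$C\theta^2\Delta_*\|Z^*\|_2\,\|\omega\|_4\,\Big\|\int|R|\Big\|_4\lesssim\theta^2\varepsilon^{5/4}.$$
In the other part, replacing $Z_kc_3(M_k)$ by $\theta^2/3$ costs $O(\theta^4\varepsilon)$, by (13) and (14). With $\varphi(s)=\mathbb E[\nabla M\cdot\nabla^2M\,\nabla M]$ at time $s$, we obtain
$$\mathrm{Gap}=2\theta^2\sum_{k\text{ central}}\int_{t_k}^{t_{k+1}}(t_{k+1}-s)\,\varphi(s)\,ds+O(\theta^4\varepsilon+\theta^2\varepsilon^{5/4})+o(1). \tag{15}$$

**Step 4: the main term.** With $z_j=x_j-b_0$, we have $\nabla\pi_j=\pi_jz_j$ and $\nabla^2\pi_j=\pi_j(z_jz_j^\top-\Sigma_0)$. Averaging over the independent labels gives
$$4\varphi(s)=\mathbb E\sum_j\pi_j^3\big(|z_j|^4-z_j\cdot\Sigma_0z_j\big)=\mathbb E\big[\pi^2\big(|z_J|^4-z_J\cdot\Sigma_0z_J\big)\big],$$
where $\pi=\pi_s$. Put $y=x_J-b'$. Then $z_J=(1-\pi)y$ and $\Sigma_0=\pi(1-\pi)yy^\top+(1-\pi)\Sigma'$. Therefore
$$4\varphi(s)=\mathbb E\big[\pi^2(1-\pi)^3\big\{(1-2\pi)|y|^4-y\cdot\Sigma'y\big\}\big].$$

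Integrate first over $U$, using (9). The relevant integrals converge absolutely, and
$$\int_{\mathbb R}\sigma^2(1-\sigma)^3(1-2\sigma)=\frac1{60},\qquad \int_{\mathbb R}\sigma^2(1-\sigma)^3=\frac1{12}.$$
Since $|y|^2\le4d$ and $\operatorname{tr}\Sigma'\le d$, we get $|\varphi|\lesssim d^2/H\lesssim d$ at all times. For $s\in(\frac12,1)$, Section A.4 shows that the endpoints of the range of $U+\iota_s-\log S_s$ tend to $-\infty$ and $+\infty$ in probability. Thus
$$4H\varphi(s)=\mathbb E\big[\tfrac1{60}|y|^4-\tfrac1{12}\,y\cdot\Sigma'y\big]+o(d^2).$$

Let $y_0=x_J-b_\nu$. The law of large numbers gives $|y_0|^2/d\to\operatorname{mmse}(s)$. Given the path and the other codewords and weights, $y_0$ has independent centered coordinates of variance at most one. Hence $\mathbb E[y_0\cdot\Sigma'y_0]\le d$. By Lemma 2(c), $|y-y_0|^2/d\to0$ in the product of probability and Lebesgue measure on $(\frac12,1)$. Bounded convergence now gives
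$$\frac{\varphi(s)}d\longrightarrow\frac{\operatorname{mmse}(s)^2}{240\,(\Phi(1)-\Phi(\frac12))}\qquad\text{in }L^1(\tfrac12,1).$$
The limit is bounded below by a positive absolute constant.

The weight $t_{k+1}-s$ in (15) is at most $\Delta_*$. By regularity, its integral over the central blocks is at least $\Delta_*/16$. The part of $[t_-,t_+]$ outside $(\frac12,1)$ has length $o(1)$. Therefore
$$\mathrm{Gap}\ge\theta^2\varepsilon\,(c-C\theta^2-C\varepsilon_0^{1/4})-o(1).$$
Choose $\varepsilon_0$ and $\theta=\theta(\rho)$ so that the bracket is at least $c/2$.

**Step 5: a test on the output.** Let $f=F\circ\ell$, so that $|f|\le2$. Since $\pi_\Gamma\to1$, the bounded variable $\int f\,d\mu_0^{\Gamma,Y_\Gamma}-F(M_\Gamma)$ tends to zero in $P$-probability. By Lemma 1, its mean tends to zero under both samplers. Hence
$$\mathbb E_{\mathcal C}[Q^{\rm LS}f-Q^{\rm DB}f]=\mathrm{Gap}+o(1).$$
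Some codebook attains at least this average. The theorem follows from (11). ∎

### A.6 Proof of Lemma 3

We may assume $\zeta\le1$. A subscript $k$ denotes evaluation at $t_k$. Put $\vartheta_k=\theta_{I_k}$.

**Step 1: the posterior of the true codeword jumps once.** Let $\chi_0=0$, $\chi_K=1$, and $\chi_k=\mathbf 1\{\pi_k\ge\frac12\}$ for $0<k<K$. Lemma 2(a) gives $\mathbb E\sum_k|\pi_k-\chi_k|\le\zeta$.

Given $(\mathcal C,J)$, the odds
$$\frac{1-\pi_t}{\pi_t}=\sum_{j\ne J}\frac{q_j}{q_J}\,e^{(x_j-x_J)\cdot W_t-t|x_j-x_J|^2/2}$$
form a martingale. By Markov's inequality,
$$\Pr\big(\pi_k\ge\tfrac12>\pi_{k+1}\big)\le2\,\mathbb E\min\{\pi_k,1-\pi_k\}.$$
So the expected number of downward steps of $\chi$ is at most $2\zeta$.

Let $\tau$ be the index of the first upward step. It is independent of the labels. There is exactly one more upward step than downward step, so
$$\mathbb E\sum_k\big|\pi_{k+1}-\pi_k-\mathbf 1\{\tau=k\}\big|\le6\zeta. \tag{16}$$

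**Step 2: the other codewords have little effect.** Let $G_j=\sum_k\vartheta_k(\pi_{j,k+1}-\pi_{j,k})$. Use orthogonality of martingale increments, the identity $\mathbb E\sum_j\pi_{j,k}^2=\mathbb E\pi_k$, and (16):
$$\mathbb E\sum_jG_j^2=\sum_k\vartheta_k^2\,\mathbb E(\pi_{k+1}-\pi_k)\le\mathbb E\vartheta_\tau^2+6\zeta .$$
Also $G_J^2\ge\vartheta_\tau^2-2|G_J-\vartheta_\tau|$, so (16) gives $\mathbb EG_J^2\ge\mathbb E\vartheta_\tau^2-12\zeta$.

Put $R_k=\sum_{j\ne J}\ell_j\pi_{j,k}$. Averaging over the labels,
$$\mathbb E\Big(\sum_k\vartheta_k(R_{k+1}-R_k)\Big)^2=\mathbb E\sum_{j\ne J}G_j^2\le18\zeta,\qquad \mathbb E\sum_kR_k^2=\sum_k\mathbb E\,\pi_k(1-\pi_k)\le\zeta. \tag{17}$$

**Step 3: the density.** We have $M_k=\ell_J\pi_k+R_k$. For $|\vartheta|\le\theta_*$,
$$\log(1+\vartheta M_k)=\log(1+\vartheta\ell_J\chi_k)+\vartheta R_k+O_{\theta_*}\big(R_k^2+|\pi_k-\chi_k|\big).$$
This is Taylor's formula when $\chi_k=0$. When $\chi_k=1$, it follows from $|R_k|\le1-\pi_k$.

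Put $Z'=1+\vartheta_\tau\ell_J$. If $\chi$ has no downward step, substitution in (3) gives
$$\log Z=\log Z'+\sum_k\vartheta_k(R_{k+1}-R_k)+O_{\theta_*}\Big(\sum_k\big(R_k^2+|\pi_k-\chi_k|\big)\Big).$$
Both $Z$ and $Z'$ have mean one, and $Z'\le2$. By Step 1 and (17),
$$\mathbb E|Z-Z'|=2\,\mathbb E(Z'-Z)_+\le4\,\mathbb E\min\{1,|\log Z-\log Z'|\}\le C_{\theta_*}\sqrt\zeta .$$
The mean output label is $\mathbb E[ZM_\Gamma]=\mathbb E[Z\ell_J]$, while $\mathbb E[Z'\ell_J]=\mathbb E\vartheta_\tau$. Take $\lambda_i=\Pr(I_\tau=i)$. ∎

### A.7 Proof of Theorem 3

Take two independent codebooks as in Lemma 3, each of dimension $\lfloor d/2\rfloor$. Let $p_0$ be the product of their laws, with any remaining coordinate set to zero. Call the two labels $\ell$ and $\ell'$. With $\gamma=\delta/4$, set
$$r_1=(1-\gamma)\frac{1+\ell}2+\gamma\,\frac{1-\ell'}2,\qquad r_2=(1-\gamma)\frac{1+\ell'}2+\gamma\,\frac{1-\ell}2 .$$
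These rewards lie in $[0,1]$, and
$$r_1+r_2=1+\tfrac12(1-2\gamma)(\ell+\ell'). \tag{18}$$

Put $A=\tanh\frac{1-\gamma}{2\alpha}$ and $A'=\tanh\frac\gamma{2\alpha}$. Fix $\alpha\le\delta/4$ so small that $1-A'\le\delta/2$.

Both experts are product measures. In the notation of Lemma 3, $(\theta_1,\theta_2)$ equals $(A,-A')$ on the first factor and $(-A',A)$ on the second. Each factor evolves autonomously under the blend and under a deterministic schedule.

**The schedule.** Condition on the schedule. The two codebooks have the same distribution, so Lemma 3 gives the same $\lambda$ for both. Averaged over codebooks, the mean of $\ell+\ell'$ is therefore within $C_\delta\sqrt\zeta$ of
$$(\lambda_1A-\lambda_2A')+(-\lambda_1A'+\lambda_2A)=A-A'\le\delta/2 .$$
By (4), $H\ge\lfloor d/2\rfloor L/9$. Lemma 2(b) then gives $\zeta\le36c+o(1)$, uniformly over schedules with $K\le c\,dL$. For small $c=c(\delta)$ and large $d$, (18) yields
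$$\mathbb E_{\mathcal C,\mathcal C'}\,\mathbb E_{\rm schedule}(r_1+r_2)\le1+\delta/2. \tag{19}$$

**The blend.** Consider the first factor. Under the equal-weight blend, Itô's formula gives
$$d\log h_i=u_i\cdot dB+\tfrac12\,u_1\cdot u_2\,dt,\qquad i=1,2 .$$
So $\log(h_1/h_2)$ is a bounded martingale. Up to an additive constant it equals $\Psi(M)$, where
$$\Psi(x)=\log\frac{1+Ax}{1-A'x}.$$
We have $\mathbb EM_0^2=\mathbb E\pi_0\to0$ and $\pi_\Gamma\to1$ in probability. Together with Lemma 1, these imply that $\mathbb E_{\rm DB}\Psi(\ell)\to0$ in probability over the codebook.

Direct calculation gives $\Psi(1)\le1+\gamma/\alpha$ and $\Psi(-1)\le1-(1-\gamma)/\alpha$. If $z=Q^{\rm DB}(\ell=-1)$, then
$$\mathbb E_{\rm DB}\Psi(\ell)\le1+\frac{\gamma-z}\alpha .$$
Thus $z\le\gamma+\alpha+o(1)$ in probability. With probability $1-o(1)$ over the codebooks,
$$\mathbb E_{\rm DB}\,r_1\ge(1-\gamma)(1-z)\ge1-\delta .$$
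The second factor gives the same bound for $r_2$. Both prior label means tend to zero in probability, so (18) also gives $\mathbb E_{p_0}(r_1+r_2)\ge1-\delta$ with probability $1-o(1)$.

Condition on these three events. Since the rewards are nonnegative, the average in (19) remains at most $(1+\delta/2)/(1-o(1))\le1+\delta$. Some pair of codebooks therefore satisfies all the claims. ∎
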